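# How much oversampling keeps stratification from hurting: sharp constants for exponential moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without replacement, a proportionally stratified sample can be less precise than a simple random sample. Let $\delta=0.5422\ldots$ solve $(1+\delta)^{1+\delta}=e\delta^\delta$. We show that if every stratum receives at least $\delta$ observations more than its proportional share of the simple sample, then no exponential moment of the stratified mean exceeds that of the simple mean, for every finite real-valued population. If at most half of each stratum is sampled, a surplus of $1/2$ suffices. Dichotomous populations show that neither constant can be lowered, and that for the mean absolute error no constant suffices.

*Keywords:* exponential moments, proportional allocation, sampling without replacement, stratified sampling

*AMS subject classification:* Primary 62D05; Secondary 60E15

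## 1. Prologue

*'An academic curiosity'* was Cochran's (1963) verdict on the possibility, noticed by Armitage (1947) and Evans (1951), that a well allocated stratified sample does worse than a simple random sample of the same size. Klaassen and Lenstra (2008), who record this verdict, bounded the damage and named a remedy. For a dichotomous population with equal strata and equal allocation, one more observation per stratum brings the variance down to at most that of the original simple sample.

A variance, however, says little about large errors. An auditor wants to know the chance of overlooking every faulty item, and a Chernoff bound needs all exponential moments. For independent draws, comparisons of stratified designs beyond the variance are available (Goldstein, Rinott and Scarsini (2011)). Without replacement, it is not clear beforehand that any bounded number of extra observations per stratum will do.

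We determine the best constant in the remedy when it has to protect all exponential moments, for arbitrary strata and arbitrary real-valued populations. It is a little more than half an observation per stratum. The examples that prevent further improvement are of the kind Klaassen and Lenstra studied: dichotomous populations with identical strata.

## 2. Upper and Lower Bounds

An urn holds $N$ balls, and ball $i$ carries a real number $x_i$. In a *dichotomous* urn, $x_i$ is 1 for a red ball and 0 for a black one. The urn is divided into $m$ strata of sizes $N_1,\ldots,N_m$. All samples are drawn uniformly and without replacement.

The *simple estimator* $\bar x_n$ is the mean of a sample of size $n$ from the whole urn, where $1\le n<N$. The *stratification estimator* is
$$\bar x_{\rm st}=\sum_{j=1}^m\frac{N_j}{N}\,\frac1{n_j}\sum_{i\in T_j}x_i ,$$
where the $T_j$ are independent samples of sizes $n_j$ from the strata, $1\le n_j\le N_j$. Both estimators are unbiased for the mean of the urn. We do not require $\sum n_j=n$, and we call the real number
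$$n_j-nN_j/N$$
the *surplus* of stratum $j$.

For $\ell=1,2,\ldots$, let $\delta_\ell$ be the solution $d\in(0,1)$ of
$$(\ell+d)^{\ell+d}=d^{\,d}\,e^\ell\,\ell!\,.$$
We check in §3 that it exists, is unique, and decreases to $1/2$ as $\ell\to\infty$. The first two values are $\delta=\delta_1\approx0.5422$ and $\delta_2\approx0.5353$.

**Theorem 1.** *Suppose that each stratum $j$ satisfies at least one of the following conditions:*

*(c1) $n_j=N_j$;*

*(c2) $n_j<N_j$ and the surplus is at least $\delta_{N_j-n_j}$;*

*(c3) $n_j\le N_j/2$ and the surplus is at least $1/2$.*

*Then, for all real $x_1,\ldots,x_N$,*
$$E\,e^{\lambda\bar x_{\rm st}}\le E\,e^{\lambda\bar x_n}\qquad\text{for every }\lambda\in\mathbb R.\tag{1}$$
*In particular, (1) holds if every surplus is at least $\delta$.*

Expanding (1) at $\lambda=0$ gives $\operatorname{var}\bar x_{\rm st}\le\operatorname{var}\bar x_n$. For a dichotomous urn with equal strata and surplus 1, this is the remark following Theorem 4 in Klaassen and Lenstra (2008). Inequality (1) also transfers every Chernoff bound for the simple estimator to the stratification estimator, for the same population and without loss. For a dichotomous urn, letting $\lambda\to-\infty$ gives
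$$P(\text{the stratified sample has no red ball})\le P(\text{the simple sample has no red ball}).\tag{2}$$

To see what a fractional surplus means, take $m$ strata of size $K$ and draw $k$ balls from each. In the sense of (1), these $mk$ balls are at least as good as any simple sample of size $n\le mk-\delta m$. If $k\le K/2$, then $n\le mk-m/2$ is enough.

One may ask whether smaller constants would do, perhaps with a cleverer allocation. They would not even secure (2).

**Theorem 2.** *Fix integers $1\le k<K$ and a real $d\in(0,1)$. Put $\ell=K-k$ and*
$$\rho=\binom Kk^{-1}\frac{K^K\,d^{\,d}}{k^k\,(\ell+d)^{\ell+d}}.$$
*Consider $m$ strata of size $K$, and let $n=\lfloor m(k-d)\rfloor$. There is a $c=c(K,k,d)>0$ such that, for all large $m$ and every allocation with $\sum n_j\le mk$, one can place $m\ell$ red balls so that*
$$P(\text{the stratified sample has no red ball})\ge c\rho^m\,P(\text{the simple sample has no red ball})>0.$$
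*For the allocation $n_j=k$, whose surpluses are at least $d$, one may put $\ell$ red balls in every stratum.*

*Moreover, $\rho>1$ for all sufficiently large $K$ in each of the following cases:*

*(i) $\ell$ is fixed and $d<\delta_\ell$;*

*(ii) $k/K\to f\in(0,1)$ and $d<1/2$;*

*(iii) $k/K\to f\in(e/\pi,1)$ and $d=1/2$.*

Thus none of the constants $\delta_\ell$ in (c2) can be lowered. Nor can the surplus $1/2$ in (c3), however small a fixed sampling fraction we impose. Below these constants, the chance of seeing no red ball can be too large by a factor exponential in the number of strata. Then (1) fails for every estimator that vanishes when no red ball is seen.

The variance does not reveal these thresholds. With $m$ strata of size $K$, $k$ draws from each, and a fraction $p$ of red balls, the sharp variance bound in Theorem 4 of Klaassen and Lenstra (2008) is $\frac{K-k}{K-1}\frac{p(1-p)}{mk}$. Equating it to the variance for a simple sample of size $m(k-d)$ and letting $m\to\infty$ gives $d=k(K-k)/(K^2-k)$. For large strata with sampling fraction $f$, this is only about $f(1-f)\le1/4$.

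Theorem 1 rests on an inequality for a single stratum.

**Theorem 3.** *Let $T$ be a sample of size $k$ from $\{1,\ldots,K\}$, where $1\le k<K$. Suppose that $d=\delta_{K-k}$, or that $d=1/2$ and $k\le K/2$. Then, for $0<f\le(k-d)/K$ and all real $a_1,\ldots,a_K$,*
$$E\exp\Big(\frac Kk\sum_{i\in T}a_i\Big)\le\prod_{i=1}^K\big(1-f+fe^{a_i/f}\big).\tag{3}$$

The right-hand side belongs to Bernoulli sampling, in which each ball is taken independently with probability $f$ and given weight $1/f$. Hoeffding's (1963) comparison with independent draws gives up the advantage of not replacing. The bounds of Serfling (1974) and Bardenet and Maillard (2015) retain that advantage, but they see the population only through its range and variance.

The link with Bernoulli sampling goes back to Hájek (1960). Shekhar and Ramdas (2026, (6)–(7)) use it at $f=k/K$, at the price of a factor of order $\sqrt{k(1-k/K)}$, which here would have to be paid in every stratum. Theorem 3 has no such factor, and pays instead with about half a ball.

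Finally, exponentials cannot be replaced by arbitrary convex functions in Theorem 1, whatever constant surplus is allowed.

**Theorem 4.** *Take two strata of even size $K$, each with exactly one red ball, so that $N=2K$ and the mean is $p=2/N$. Let $n=K$ and $n_1=n_2=K/2+d$, where $d$ is an integer with $0\le d\le\sqrt N/4$. Then*
$$E|\bar x_{\rm st}-p|>E|\bar x_n-p|.$$

We have not determined the largest sampling fraction up to which a surplus of $1/2$ always secures (1). By (c3) and Theorem 2(iii), it lies between $1/2$ and $e/\pi\approx0.865$.

## 3. Justifications

**The constants.** For $0<d<1$, integers $\ell\ge0$, and $0\le t\le1$, put
$$\Psi_\ell(d)=\log\frac{(\ell+d)^{\ell+d}}{d^{\,d}e^\ell\,\ell!},\qquad \phi_d(t)=\int_{d-1}^d\log(1+tv)\,dv .$$
Integration and Stirling's formula give, respectively,
$$\Psi_\ell(d)=\sum_{i=1}^\ell\phi_d(1/i),\qquad e^{\Psi_\ell(d)}\sim\frac{(e/d)^d}{\sqrt{2\pi}}\,\ell^{\,d-1/2}\quad(\ell\to\infty).\tag{4}$$

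The function $\phi_d(t)$ is strictly concave in $t$, vanishes at $t=0$, and is strictly increasing in $d$ for $t>0$. By Jensen's inequality, $\phi_{1/2}(t)<0$ for $t>0$. On the other hand, $\phi_{0.55}(1)=0.008\ldots>0$, so $\phi_{0.55}(t)>0$ for $0<t\le 1$ by concavity. Hence, for $\ell\ge1$, the function $\Psi_\ell$ has a unique zero $\delta_\ell$, and $1/2<\delta_\ell<0.55$.

Concavity also makes $i\phi_d(1/i)$ strictly increasing in $i$. The terms of the sum in (4) therefore change sign at most once, from negative to positive. It follows that
$$\Psi_i(\delta_\ell)\le0\qquad(0\le i\le\ell)\tag{5}$$
and that $\Psi_{\ell+1}(\delta_\ell)>0$. So $\delta_\ell$ decreases, and by the asymptotics in (4) its limit is $1/2$.

**Proof of Theorem 1.** We use Theorem 3, which is proved independently below, and the following case of Theorem 5 in Hoeffding (1956). If $S$ is a sum of $N$ independent zero-one variables and $ES=n$ is an integer, then
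$$P(S=n)\ge\binom Nnf^n(1-f)^{N-n},\qquad f=n/N.\tag{6}$$
Our use of (6) is an instance of Gurvits's capacity method; cf. Brändén, Leake and Pak (2023).

Fix $\lambda$, let $f=n/N$, and put $a_i=(\lambda x_i+c)/N$. By continuity we can choose the real number $c$ so that the probabilities
$$\frac{fe^{a_i/f}}{1-f+fe^{a_i/f}},\qquad i=1,\ldots,N,$$
have sum $n$. Let $S$ count the successes in independent trials with these probabilities, and write $\Pi=\prod_{i=1}^N(1-f+fe^{a_i/f})$. Since $a_i/f=(\lambda x_i+c)/n$,
$$P(S=n)=\binom Nnf^n(1-f)^{N-n}\,\frac{e^c\,Ee^{\lambda\bar x_n}}{\Pi}.$$
Thus (6) says that $\Pi\le e^c\,Ee^{\lambda\bar x_n}$.

Inequality (3) holds with this $f$ in every stratum. Under (c2) or (c3) this is Theorem 3. Under (c1) it follows from $e^a\le1-f+fe^{a/f}$, which is Jensen's inequality. By independence,
$$e^c\,Ee^{\lambda\bar x_{\rm st}}=\prod_{j=1}^mE\exp\Big(\frac{N_j}{n_j}\sum_{i\in T_j}a_i\Big)\le\Pi\le e^c\,Ee^{\lambda\bar x_n}.\qquad\square$$

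**Proof of Theorem 2.** Since $\sum(K-n_j)\ge m\ell$, there are integers $0\le\ell_j\le K-n_j$ with sum $m\ell$. If every $n_j=k$, they all equal $\ell$. Put $\ell_j$ red balls in stratum $j$. The stratified sample misses them all with probability
$$\prod_{j=1}^m\frac{\binom{K-n_j}{\ell_j}}{\binom K{\ell_j}}\ge\prod_{j=1}^m\binom K{\ell_j}^{-1}\ge\binom K\ell^{-m},$$
by the log-concavity of the binomial coefficients. The simple sample misses them all with probability $\binom{mk}n/\binom{mK}n>0$. As $n=m(k-d)+O(1)$, Stirling's formula shows that this is at most a constant times
$$\Big(\frac{k^k(\ell+d)^{\ell+d}}{K^Kd^{\,d}}\Big)^m.$$
This proves the stated inequality.

For the remaining claims, write $\sigma_k=k!\,e^k/k^k\sim\sqrt{2\pi k}$, so that
$$\rho=\frac{\sigma_k}{\sigma_K}\,e^{-\Psi_\ell(d)}.$$
In case (i), $\rho\to e^{-\Psi_\ell(d)}>1$. By (4), $\rho\to\infty$ in case (ii), and $\rho\to\sqrt{\pi f/e}>1$ in case (iii). $\square$

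**Proof of Theorem 3.** The derivative of $1-f+fe^{a/f}$ with respect to $f$ is $(1-a/f)e^{a/f}-1\le0$. It therefore suffices to treat $f=(k-d)/K$.

We keep $k\ge1$ and $d\in[1/2,3/5]$ fixed, let $K\ge k$ vary, and write
$$s=k-d,\qquad\theta=s/k.$$
For $y\in[0,\infty)^K$ define
$$R_K(y)=\frac{\sum_{|T|=k}\prod_{i\in T}y_i^\theta}{\prod_{i=1}^K(1+y_i)},\qquad M_K=\max_yR_K(y).$$
The maximum exists, because each term of $R_K$ is a product of factors $y_i^\theta/(1+y_i)$ or $1/(1+y_i)$, which are at most 1 and tend to 0 as $y_i\to\infty$. The maximum over vectors with equal coordinates is
$$A_K=\binom Kk\frac{s^s(K-s)^{K-s}}{K^K}.$$
With $f=s/K$, the substitution $y_i=fe^{a_i/f}/(1-f)$ turns (3) into $R_K(y)\le A_K$. We must therefore show that $M_K=A_K$ for the value of $K$ in the theorem.

Since $R_k$ factorizes, $M_k=A_k$. The next lemma shows that at a nonconstant maximum, some coordinate can be deleted at little cost.

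**Lemma.** *Put $r_1=0$, $r_2=2/7$, and $r_k=2/11$ for $k\ge3$. If $K>k$ and $M_K>A_K$, then*
$$M_K\le\frac{M_{K-1}}{1-\varepsilon_K},\qquad\text{where}\quad\varepsilon_K=\min\Big\{\frac1{2K},\ \frac{d\,r_k}{K-s}\Big\}.$$

*Proof of the Lemma.* We examine the first- and second-order conditions at a maximizer $y$, as Lee and Kim (2026) do in a different extremal problem for elementary symmetric polynomials. The vector $y$ is not constant. If a coordinate vanishes, then $M_K\le M_{K-1}$ and we are done. So assume that all $y_i>0$.

Draw a $k$-set with probability proportional to the product of its weights $y_i^\theta$. Let $I_i$ indicate that it contains $i$, and put $q_i=EI_i$, $q_{ij}=EI_iI_j$, and $w_i=q_i/k$. Note that $\sum w_i=1$. Differentiating $\log R_K(y_1e^{tv_1},\ldots,y_Ke^{tv_K})$ once and twice at $t=0$ gives
$$\frac{y_i}{1+y_i}=\theta q_i=sw_i\tag{7}$$
and, for all real $v_1,\ldots,v_K$,
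$$\theta^2\operatorname{var}\sum_iv_iI_i\le s\sum_i\frac{w_iv_i^2}{1+y_i}.\tag{8}$$
Since $q_i\le1$, (7) implies $y_i\le s/d$.

*The covariances.* Exchanging $i$ and $j$ shows that $(q_i-q_{ij})y_j^\theta=(q_j-q_{ij})y_i^\theta$, a standard identity for conditional Poisson sampling (cf. Aires (1999)). By (7), $y_i^\theta/q_i=\theta(y_i^\theta+y_i^{\theta-1})$. Hence, for $y_i>y_j$,
$$\frac{q_{ij}}{q_iq_j}=\frac{y_i^\theta/q_i-y_j^\theta/q_j}{y_i^\theta-y_j^\theta}=\theta-\frac{1-\theta}{\xi_{ij}},\qquad\xi_{ij}=\frac{\int_{y_j}^{y_i}t^{\theta-1}\,dt}{\int_{y_j}^{y_i}t^{\theta-2}\,dt}.\tag{9}$$
As the mean of a decreasing density on $[y_j,y_i]$, the number $\xi_{ij}$ is at most $(y_i+y_j)/2$.

If $k=1$, then $q_{ij}=0$, and (9) gives $\xi_{ij}=d/s\ge1$. This contradicts $\xi_{ij}<y_i\le s/d\le1$. So the Lemma holds for $k=1$, and from now on $k\ge2$.

Because $\sum I_i$ is constant, we have the Sen–Yates–Grundy formula
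$$\operatorname{var}\sum_iv_iI_i=\sum_{i<j}(q_iq_j-q_{ij})(v_i-v_j)^2.$$
Suppose that $v_i=v_j$ whenever $y_i=y_j$. Then (8) and (9) yield
$$\sum_{i<j}w_iw_j\Big(1+\frac2{y_i+y_j}\Big)(v_i-v_j)^2\le\tau\sum_i\frac{w_iv_i^2}{1+y_i},\qquad\tau=\frac k{sd}=\frac1d+\frac1s.\tag{10}$$

*A test vector.* Let $b=\max_iy_i$, $L=\{j:y_j<b\}$, and $\beta=\sum_{j\in L}w_j\in(0,1)$. Choose
$$v_i=\beta(1+b)\quad(i\notin L),\qquad v_j=-(1-\beta)(1+y_j)\quad(j\in L).$$
For $i\notin L$ and $j\in L$ we have $v_i-v_j=1+u_j$, where $u_j=\beta b+(1-\beta)y_j$. Keeping only these pairs on the left of (10) and dividing by $1-\beta$, we get
$$\sum_{j\in L}w_j\Big(1+\frac2{b+y_j}\Big)(1+u_j)^2\le\tau\sum_{j\in L}w_j(1+u_j).$$
As $u_j\ge y_j$, at least one of the $u_j$, call it $u$, satisfies
$$(1+u)\Big(1+\frac2{b+u}\Big)\le\tau.\tag{11}$$

*Two consequences.* Put $r=u/b$. We claim that
$$r\le r_k,\qquad u+r\le\frac1d-1.\tag{12}$$

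By Cauchy–Schwarz, the left-hand side of (11) is at least $\big(1+\sqrt{2r/(1+r)}\big)^2$, which increases with $r$. At $r=2/7$ this equals $25/9$, whereas $\tau\le8/3$ for $k\ge2$. At $r=2/11$ it exceeds $2.41$, whereas $\tau\le12/5$ for $k\ge3$. This proves the first claim.

For the second, write $h=2(1+u)/(b+u)$, so that (11) reads $1+u+h\le1/d+1/s$. It is enough to show that $h\ge r+1/s$. If $h>1$, this follows from $r\le2/7$ and $s\ge7/5$. If $h\le1$, the identity $h(1+r)=2r+2/b$ and the bound $b\le s/d$ give
$$h\ge r+\frac2b\ge r+\frac{2d}s\ge r+\frac1s.$$

*Deleting a coordinate.* Let $y_i=y_{\min}$ be a smallest coordinate, and put $\varepsilon=d\,y_{\min}/s$. By (7), deleting this coordinate multiplies $R_K(y)$ by
$$(1-q_i)(1+y_i)=1+y_i-y_i/\theta=1-\varepsilon.$$
So $(1-\varepsilon)M_K\le M_{K-1}$. Again by (7),
$$K-s=\sum_j\frac1{1+y_j}=s\sum_j\frac{w_j}{y_j}\le s\Big(\frac{1-\beta}b+\frac\beta{y_{\min}}\Big)\le\frac{s\,u}{b\,y_{\min}}.$$
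Thus $\varepsilon(K-s)\le dr\le d\,r_k$. Also $\varepsilon s=d\,y_{\min}\le du$. Adding and using (12) gives
$$\varepsilon K\le d(u+r)\le1-d\le\tfrac12.$$
Hence $\varepsilon\le\varepsilon_K$, which proves the Lemma.

*Rest of the proof of Theorem 3.* For $K=k+i$ with $i\ge1$, direct computation gives
$$\log\frac{A_K}{A_{K-1}}=\phi_d(1/i)+1+(K-1)\log\Big(1-\frac1K\Big).$$
Since $\nu+1\le2^\nu$ for $\nu\ge1$,
$$1+(K-1)\log\Big(1-\frac1K\Big)=\sum_{\nu\ge1}\frac1{\nu(\nu+1)K^\nu}\ge-\log\Big(1-\frac1{2K}\Big).$$
Moreover, $\log(1-\varepsilon_K)-\log(1-\frac1{2K})\ge\frac1{2K}-\varepsilon_K$.

Write $D_i=\log(M_{k+i}/A_{k+i})$, so that $D_i\ge0$ and $D_0=0$. The Lemma now shows that, whenever $D_i>0$,
$$D_i\le D_{i-1}-\phi_d(1/i)-\gamma_i,\qquad\gamma_i=\max\Big\{0,\ \frac1{2(k+i)}-\frac{d\,r_k}{i+d}\Big\}.$$
Return to the $K$ of the theorem and put $\ell=K-k$. To prove $D_\ell=0$, it suffices to show that
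$$\sum_{i=i_0}^\ell\big(\phi_d(1/i)+\gamma_i\big)\ge0\qquad\text{for }1\le i_0\le\ell.\tag{13}$$
Indeed, if $D_\ell>0$, let $i_0-1$ be the last index below $\ell$ at which $D$ vanishes. Summing the recursion from $i_0$ to $\ell$ and using (13) gives $D_\ell\le0$, a contradiction.

If $d=\delta_\ell$, the sum in (13) is at least $\Psi_\ell(d)-\Psi_{i_0-1}(d)$, which is nonnegative by (5).

There remains the case $d=1/2$, $\ell\ge k$. As $\phi_{1/2}(1)=-0.045\ldots$, concavity gives $\phi_{1/2}(1/i)>-1/(20i)$. For integers $i\ge k/2$ we have $\gamma_i\ge1/(14i)$, because

- for $k=1$, $\ \gamma_i\ge\frac1{4i}$;
- for $k=2$, $\ \gamma_i\ge\big(\frac12-\frac27\big)\frac1{2i+1}\ge\frac1{14i}$;
- for $k\ge3$, $\ \gamma_i\ge\frac1{6i}-\frac1{11i}=\frac5{66i}$.

So all terms of (13) with $i\ge k/2$ are positive. This settles $i_0\ge k/2$, and in particular $k\le2$.

Finally, let $k\ge3$ and $i_0<k/2$. For $t=i/k\in[1/2,1]$,
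$$k\gamma_i\ge\frac1{2(1+t)}-\frac1{11t}\ge\frac3{20}.$$
The last inequality is equivalent to $33t^2-57t+20\le0$, which holds at both endpoints and hence between them. There are more than $k/2$ integers in $[k/2,k]$, and all of them occur in (13). So the $\gamma_i$ contribute more than $3/40=0.075$. The terms $\phi_{1/2}(1/i)$ are all negative, and by (4) their sum over all $i\ge1$ is $\frac12\log(e/\pi)>-0.073$. This proves (13), and with it the theorem. $\square$

**Proof of Theorem 4.** The simple sample contains 0 or 2 red balls with probability $(K-1)/(2K-1)$. Its absolute error is then $1/K$, and otherwise it is 0. Hence
$$E|\bar x_n-p|=\frac1N\Big(1-\frac1{N-1}\Big).$$
Put $g=n_1/K=\frac12+\frac{2d}N$. Then $\bar x_{\rm st}=Z/(Ng)$, where $Z$ is binomial with parameters 2 and $g$. Unbiasedness and $1/2\le g\le1$ give
$$E|\bar x_{\rm st}-p|=\frac2N\,E\Big(2-\frac Zg\Big)_+=\frac2N\Big(2(1-g)^2+2(1-g)(2g-1)\Big)=\frac1N\Big(1-\frac{16d^2}{N^2}\Big).$$
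The claim follows from $16d^2/N^2\le1/N<1/(N-1)$. $\square$
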